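\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}
\title[]{Sharp Lower Bounds for a Multigrid Preconditioner in Discrete Sobolev Spaces of Negative Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Interface conditions in coupled problems call for preconditioners for negative powers $A^s$ of a discrete Laplacian. B\ae rland, Kuchta and Mardal proposed the product $BAB$, where $B$ is an additive multigrid operator with a fractional Jacobi smoother. They bounded the condition number by the squared number of levels under an unproved regularity assumption. We show that for every $s\in(-1,0]$ there are meshes on which this assumption fails, and we determine the worst case. Over nested quasi-uniform meshes of geometrically decreasing size $h$, the supremum of the growth exponents of the condition number in $1/h$ is exactly $1+3|s|$. Without preconditioning the exponent is $2|s|$. For repeated halving of an arbitrary partition of an interval we find the exact exponent. If $-1<s\le-1/2$, it is positive unless the partition is uniform. Finally, for $-1<s<0$ and uniform newest vertex bisection of a square, with two sweeps per level, the preconditioner at least squares the order of the condition number.
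\end{abstract}
\maketitle

\section{Introduction}

When a constraint on an interface $\Gamma$ is enforced by a Lagrange multiplier, the multiplier belongs to a fractional Sobolev space. For a Poisson equation with prescribed values on $\Gamma$ this space is $H^{-1/2}(\Gamma)$. A block preconditioner then needs an approximate inverse of $A^s$ with $s=-1/2$, where $A$ is a discrete Laplacian on $\Gamma$.

B\ae rland, Kuchta and Mardal \cite{BKM} build such an inverse from ordinary multigrid components. Let $B$ be the additive multigrid operator \cite{BPX} for linear elements whose smoother divides the $i$th residual by
\[
\mat M_{ii}^{1-t}\mat A_{ii}^{t},
\]
where $\mat M$ and $\mat A$ are the mass and stiffness matrices of the level. They prove that $B$ preconditions $A^t$ for $0\le t\le1$. For $s\le0$ they set $t=(1+s)/2$ and precondition $A^s$ by $BAB$. The analysis of this product assumes that, in the discrete Sobolev norms,
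\begin{equation}\label{eq:hyp}
C_1\norm{f}_{\beta-t}\le\norm{Bf}_{\beta+t}\le C_2J\norm{f}_{\beta-t},\qquad \beta=1-t,
\end{equation}
where $J$ counts the levels \cite[Section 5]{BKM}. It would follow that the condition number $K$ of $(BAB)A^s$ is $O(J^2)$, and their experiments on uniform meshes support this. We ask what bound holds without \eqref{eq:hyp}.

For positive orders, Borthagaray, Nochetto, Wu and Xu \cite{BNWX} have since obtained bounds that are uniform in the number of levels and in the order. For negative orders, optimal preconditioners of other types are given in \cite{BPV,Fuhrer,SvV}. B\ae rland \cite{Baerland} proposes a factorization through $H(\operatorname{div})$, whose multigrid analysis is also conditional. None of these works decides \eqref{eq:hyp}. Two negative results are close in spirit to ours. Braess and Peisker \cite{BP} showed that spectral equivalence need not survive squaring, and Oswald \cite{Oswald99} determined the worst case of additive multigrid for jumping coefficients. In our examples the operator is the Laplacian itself, and $B$ is uniformly spectrally equivalent to $A^{-t}$.

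We fix $s\in(-1,0]$ and consider nested quasi-uniform meshes whose size decreases geometrically, with Dirichlet boundary conditions. Our main result is that the worst growth exponent is $1+3|s|$. Every such hierarchy satisfies
\[
K\lesssim h^{-(1+3|s|)+\delta}
\]
for some $\delta>0$ (Theorem \ref{thm:upper}), and for every $\varepsilon>0$ some hierarchy on an interval satisfies
\[
K\gtrsim h^{-(1+3|s|)+\varepsilon}
\]
(Theorem \ref{thm:lower}). For $s=-1/2$ the worst exponent is thus $5/2$, whereas $A^s$ itself has condition number of order $h^{-1}$.

The refinement factor and the quasi-uniformity constant of this hierarchy depend on $\varepsilon$, so we also treat two standard refinements. First, let a partition of an interval be halved repeatedly, and let $q$ be the largest ratio of two adjacent coarse cells. If $q=1$, then $K$ is bounded. If $q>1$, then
\[
K=h^{-(2|s|-1)_+-(1-2\kappa)_++o(1)},
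\]
where $\kappa$ solves a scalar equation and decreases from $1-|s|$ to $0$ as $q$ increases (Theorem \ref{thm:interval}). In particular, for $s=-1/2$ the assumption \eqref{eq:hyp} fails for every nonuniform coarse partition. Second, on the newest vertex bisection meshes of a square, with two sweeps per level, $K\gtrsim h^{-4|s|}$ for $s<0$ (Theorem \ref{thm:square}).

The cause is that the smoother maps a constant function to one with nodal values proportional to $(\mat M_{ii}/\mat A_{ii})^t$. These values vary from node to node, which produces large eigenvalues. In $B^{-1}$ the effects of successive levels multiply. This produces small eigenvalues, and most of our work goes into estimating them. We exclude $s=-1$, where $t=0$ and the variation disappears. All results concern eigenvalues rather than iteration counts.

Section \ref{sec:prelim} fixes notation. Section \ref{sec:split} describes $B^{-1}$ level by level and proves the upper bound, and Section \ref{sec:worst} constructs the matching example. Sections \ref{sec:interval} and \ref{sec:square} treat the two standard refinements.

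\section{Notation and preliminaries}\label{sec:prelim}

Throughout,
\[
s\in(-1,0],\qquad \sigma=-s,\qquad t=\tfrac12(1-\sigma)\in(0,\tfrac12].
\]
Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz polytope, with $L^2$ inner product $(\cdot,\cdot)$ and norm $\norm\cdot$. A \emph{hierarchy} is a sequence of nested conforming triangulations $\T_0,\T_1,\dots$ such that, for some $\gamma>1$, all diameters and inradii in $\T_k$ lie between fixed positive multiples of $h_k=\gamma^{-k}$. Such sequences satisfy the mesh assumptions of \cite{BKM}.

The finest level in use is $J$, and $h=h_J$. Asymptotic statements refer to $J\to\infty$. Constants in $\lesssim$ and $\simeq$ may depend on $s$, the hierarchy and fixed auxiliary exponents, but not on $J$ or other level indices. For a bilinear form $D$ we write $D(v)=D(v,v)$. Young's inequality means the one for convolutions of sequences.

\subsection{Discrete fractional norms}
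Let $V_k\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions on $\T_k$, with $V_0\ne\{0\}$. We denote its interior nodes by $\N_k$, its hat functions by $\phi_{k,x}$ and its nodal interpolant by $I_k$. Define $A_k:V_k\to V_k$ by $(A_kv,w)=(\nabla v,\nabla w)$. Put $V=V_J$, $A=A_J$ and $\norm v_r^2=(A^rv,v)$. We also write $\norm v_1=\norm{\nabla v}$ for $v\in H^1_0(\Omega)$.

Let $Q_k$ be the $L^2$ projection onto $V_k$, and $Z_k=Q_k-Q_{k-1}$ with $Q_{-1}=0$. We use the classical equivalence
\begin{equation}\label{eq:ml}
\norm v_r^2\simeq\sum_{k=0}^Jh_k^{-2r}\norm{Z_kv}^2,\qquad v\in V,\quad |r|\le1.
\end{equation}
See \cite{Oswald94,BPV} for $r=1$. The other cases follow by the L\"owner--Heinz inequality and inversion. With Young's inequality, \eqref{eq:ml} gives
\begin{equation}\label{eq:sum}
\Big\Vert\sum_kw_k\Big\Vert_1^2\lesssim\sum_kh_k^{-2}\norm{w_k}^2,\qquad w_k\in V_k.
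\end{equation}

\subsection{The preconditioner}
On $V_0$ let $D_0(v,w)=(A_0^tv,w)$. On $V_k$, $k\ge1$, let
\[
D_k(v,w)=\sum_{x\in\N_k}d_{k,x}v(x)w(x),\qquad d_{k,x}=\mat M_{xx}^{1-t}\mat A_{xx}^t,
\]
where $\mat M_{xx}=\norm{\phi_{k,x}}^2$ and $\mat A_{xx}=\norm{\phi_{k,x}}_1^2$. Then $D_k(v)\simeq h_k^{-2t}\norm v^2$. The operator of \cite[(4.2), (4.4)]{BKM} is
\begin{equation}\label{eq:B}
Bf=\sum_{k=0}^Jv_k,\qquad v_k\in V_k,\qquad D_k(v_k,w)=(f,w)\quad\forall w\in V_k.
\end{equation}
In terms of the averages $\bar f_{k,x}=(f,\phi_{k,x})/(1,\phi_{k,x})$,
\begin{equation}\label{eq:nodal}
v_k(x)=\tfrac{n+2}2(\mat M_{xx}/\mat A_{xx})^t\,\bar f_{k,x},\qquad k\ge1.
\end{equation}
If $n=1$ and the cells adjacent to $x$ have lengths $a$ and $b$, then
\begin{equation}\label{eq:1d}
d_{k,x}=3^{t-1}(a+b)(ab)^{-t},\qquad v_k(x)=\tfrac123^{1-t}(ab)^t\bar f_{k,x}.
\end{equation}

Since $t>0$, \eqref{eq:ml} implies
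\begin{equation}\label{eq:energy}
(Bf,f)=\sum_kD_k(v_k)\simeq\sum_kh_k^{2t}\norm{Q_kf}^2\simeq\norm f_{-t}^2,\qquad (B^{-1}u,u)\simeq\norm u_t^2.
\end{equation}
The eigenvalues of $(BAB)A^s$ are the stationary values of
\begin{equation}\label{eq:ray}
\norm{Bf}_1^2\big/\norm f_\sigma^2,\qquad 0\neq f\in V,
\end{equation}
and $K=\lmax/\lmin$. For a fixed nonzero $g\in V_0$, \eqref{eq:energy} gives $\norm{Bg}_1\gtrsim1$ and $\norm{B^{-1}g}_\sigma\gtrsim1$. Hence
\begin{equation}\label{eq:trivial}
\lmin\lesssim1\lesssim\lmax.
\end{equation}

\section{Multilevel splittings}\label{sec:split}

We call the sequence $(v_k)$ in \eqref{eq:B} the \emph{optimal splitting} of $u=Bf$. It is the unique minimizer of $\sum_kD_k(v_k)$ subject to $\sum_kv_k=u$, and $f$ is the Lagrange multiplier. For $-1\le k<J$ define the quadratic form
\[
S_k(w)=\min\Big\{\sum_{j>k}D_j(w_j):w_j\in V_j,\ \sum_{j>k}w_j=w\Big\},\qquad w\in V.
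\]
If $D_j(w)\ge c\,h_j^{-2t}\norm w^2$ on $V_j$ for all $j>k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Slow}
S_k(w)\ge c\,(1-\gamma^{-2t})h_{k+1}^{-2t}\norm w^2.
\end{equation}

The remainder $u_k=\sum_{j>k}v_j$ is split optimally over the levels $j>k$, with the same multiplier $f$. Therefore
\[
S_k(u_k,w)=(f,w)\quad\forall w\in V,\qquad E_k:=S_k(u_k)=\sum_{j>k}D_j(v_j).
\]
In particular,
\begin{equation}\label{eq:last}
E_{J-1}\simeq h^{2t}\norm f^2.
\end{equation}
Suppose that $u\in V_l$ and $l\le k<J$. Then $u_k=u-\sum_{j\le k}v_j$ and $u_{k-1}=u_k+v_k$ belong to $V_k$, and
\begin{equation}\label{eq:rec}
D_k(u_k,w)+S_k(u_k,w)=D_k(u_{k-1},w)\qquad\forall w\in V_k.
\end{equation}

The gain $\delta$ in the following bound comes from a multilevel version of the hole-filling argument of elliptic regularity theory \cite{Widman}.

\begin{theorem}\label{thm:upper}
For every $s\in(-1,0]$ and every hierarchy there is $\delta>0$ such that $K\lesssim h^{-(1+3\sigma)+\delta}$.
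\end{theorem}

\begin{proof}
By the inverse inequality,
\[
\norm{Bf}_1\lesssim\sum_kh_k^{2t-1}\norm f\lesssim(J+1)h^{-\sigma}\norm f_\sigma,
\]
so $\lmax\lesssim(J+1)^2h^{-2\sigma}$.

Let $u\in V_l$ and $f=B^{-1}u$. For $l\le k<J$, \eqref{eq:Slow} gives $D_k(u_k)\lesssim E_k$. Thus
\[
E_k=(f,u_k)=D_k(v_k,u_k)\lesssim(E_{k-1}-E_k)^{1/2}E_k^{1/2},
\]
and $E_k\le\gamma^{-2\delta}E_{k-1}$ for some fixed $\delta\in(0,\frac12)$. Since $E_{l-1}\le S_{-1}(u)\le D_l(u)$, \eqref{eq:last} yields
\[
\norm{B^{-1}u}\lesssim h^{\delta-t}h_l^{-\delta-t}\norm u.
\]
For general $u\in V$, apply this to each $Z_lu$. As $\norm{Z_lu}\lesssim h_l\norm u_1$ and $\delta+t<1$, the sum over $l$ gives $\norm{B^{-1}u}\lesssim h^{\delta-t}\norm u_1$. Hence $\norm{B^{-1}u}_\sigma\lesssim h^{\delta-t-\sigma}\norm u_1$, that is, $\lmin\gtrsim h^{1+\sigma-2\delta}$. Finally, $(J+1)^2\lesssim h^{-\delta}$.
\end{proof}

\section{A worst-case hierarchy}\label{sec:worst}

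We now construct meshes on which $E_k$ decays very slowly compared with $h_k$. By \eqref{eq:1d}, a node between a long and a very short cell has a large weight $d_{k,x}$, so the optimal splitting is reluctant to use it. We place such nodes along a Cantor set of dimension close to $\sigma$. The construction was suggested by the concentration of harmonic measure on irregular trees \cite{LPP}. It plays the role that Meyers' example \cite{Meyers} plays for elliptic equations with rough coefficients.

\subsection{The meshes}
Let $\Omega=(-1,2)$. Let $m$ be a multiple of $4$, so large that $N=\lfloor m^\sigma\rfloor$ satisfies $12N\le m$, and put $h_k=m^{-k}$. Define
\[
\cC_0=\{0\},\qquad \cC_{k+1}=\{x+3jh_{k+1}:x\in\cC_k,\ 1\le|j|\le N\},\qquad \cA_k=\cC_k\cup(\cC_k+h_{k+2}),
\]
with $\cC_{-1}=\cA_{-1}=\emptyset$. Each point of $\cC_{k+1}$ is within $h_k/4$ of its parent. Hence $\cC_k\subset h_k\mathbb Z\cap(-\frac12,\frac12)$, and distinct points of $\cC_k\cup\cC_{k-1}$ are at least $3h_k$ apart.

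To obtain $\N_k$, start from $h_k\mathbb Z\cap\Omega$, remove the points of the form $(4j+2)h_k$ in $(1,2)$, and add $\cA_k\cup\cA_{k-1}$. The meshes are nested, because $h_k\mathbb Z\subset4h_{k+1}\mathbb Z$ and $\cA_{k-1}\subset h_{k+1}\mathbb Z\cap(-1,1)$. All cells of $\T_k$ have length in $[m^{-2}h_k,2h_k]$, so they form a hierarchy.

In this section $\preccurlyeq$ and $\approx$ denote estimates whose constants depend on $s$ only, and not on $m$. Put $\mu_k=m^{2t}h_k^\sigma$, so that $N\mu_{k+1}\approx\mu_k$. For $v\in V_k$ let
\[
|v|_k^2=\mu_k\sum_{x\in\N_k}v(x)^2,\qquad [v]_k^2=\mu_k\sum_{x\in\cA_k}v(x)^2.
\]
Every node touches a cell of length at least $h_k/2$, so $|v|_k^2\approx h_{k+1}^{-2t}\norm v^2$. For $k\ge1$, \eqref{eq:1d} gives
\begin{equation}\label{eq:weights}
d_{k,x}\approx\begin{cases}\mu_k,&x\in\cA_k,\\ m^{-t}\mu_k,&x\in\cA_{k-1},\\ m^{-2t}\mu_k,&\text{otherwise.}\end{cases}
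\end{equation}

\begin{lemma}\label{lem:cantor}
For $0\le k<J$ and $v\in V_k$,
\begin{gather}
S_k(v)\approx D_{k+1}(v)\approx|v|_k^2,\label{eq:c1}\\
[v]_k\preccurlyeq[v]_{k+1}+m^{-2t}|v|_k.\label{eq:c2}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:weights}, $D_j(w)\succcurlyeq h_j^{-2t}\norm w^2$ for $j\ge1$. So \eqref{eq:Slow} gives $|v|_k^2\preccurlyeq S_k(v)\le D_{k+1}(v)$. A closed cell of $\T_k$ contains $O(m)$ points of $\N_{k+1}$, at most two of $\cA_k$, and $O(N)$ of $\cA_{k+1}$. Consequently
\[
D_{k+1}(v)\preccurlyeq\mu_{k+1}(m^{1-2t}+m^{-t}+N)\sum_{x\in\N_k}v(x)^2\approx|v|_k^2,
\]
which proves \eqref{eq:c1}.

Each $y\in\cA_k$ is an endpoint of a cell of length at least $h_k/2$. Let $y'$ be its other endpoint. This cell contains $N$ points $z\in\cC_{k+1}$ within distance $3Nh_{k+1}$ of $y$, and at each of them
\[
|v(y)|\le|v(z)|+6(N/m)|v(y)-v(y')|.
\]
Different $y$ give different cells. Square, sum over $y$ and $z$, and multiply by $\mu_{k+1}$. Since $N/m\le m^{-2t}$, this gives \eqref{eq:c2}.
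\end{proof}

\subsection{The extreme eigenvalues}
One refinement divides the mesh size by $m$. The next lemma shows that, for a suitable $u$, the energy lost per level does not depend on $m$.

\begin{lemma}\label{lem:slow}
There is $C_*\ge1$, depending only on $s$, with the following property. For all sufficiently large $m$ and all $J\ge2$ there is $f\in V$ with
\[
\norm{Bf}_1\lesssim1,\qquad\norm f\gtrsim(2C_*)^{-J}h^{-t}.
\]
\end{lemma}

\begin{proof}
Let $u_0(x)=(1-|x|)_+\in V_0$, and define $f$ by $(f,w)=S_0(u_0,w)$ for $w\in V$. Then $u_0$ is the remainder of $u=Bf$ after level $0$, and $u=u_0+v_0\in V_0$. By \eqref{eq:c1}, $D_0(v_0)=S_0(u_0,v_0)\lesssim\norm{v_0}$. Hence $\norm u_1\lesssim1$.

Write $e_k=|u_k|_k$ and $a_k=[u_{k-1}]_k$, and let $1\le k<J$. First test \eqref{eq:rec} with the function $w\in V_k$ that equals $u_{k-1}$ on $\cA_k$ and vanishes at the other nodes. Then $|w|_k=a_k$, and \eqref{eq:weights} and \eqref{eq:c1} give $a_k^2\preccurlyeq e_ka_k$. Thus
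\begin{equation}\label{eq:ae}
a_k\preccurlyeq e_k.
\end{equation}

Next test \eqref{eq:rec} with $w=u_k$, and separate the nodes of $\cA_k$ from the others on the right. The other nodes have weights $\preccurlyeq m^{-t}\mu_k$, and $D_k(u_{k-1})\approx e_{k-1}^2$. The Cauchy--Schwarz inequality gives
\[
e_k^2\preccurlyeq a_k[u_k]_k+m^{-t/2}e_{k-1}e_k.
\]
By \eqref{eq:ae} and \eqref{eq:c2},
\[
e_k\preccurlyeq a_{k+1}+m^{-2t}e_k+m^{-t/2}e_{k-1}.
\]
For large $m$ the middle term can be absorbed. The explicit form of $u_0$ gives $e_0^2\approx\mu_0\approx a_1^2$. Using \eqref{eq:ae} again, we find $C_*\geq 1$ independent of $m$ such that
\[
e_0\le C_*e_1,\qquad e_k\le C_*\big(e_{k+1}+m^{-t/2}e_{k-1}\big),\quad1\le k\le J-2.
\]
Take $m$ so large that $4C_*^2m^{-t/2}\le1$. If $e_{k-1}\le2C_*e_k$, then $e_k\le C_*e_{k+1}+e_k/2$, so $e_k\le2C_*e_{k+1}$. By induction, $e_{J-1}\ge(2C_*)^{1-J}e_0$. Since $E_{J-1}\approx e_{J-1}^2$, the claim follows from \eqref{eq:last}.
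\end{proof}

\begin{theorem}\label{thm:lower}
For every $s\in(-1,0]$ and $\varepsilon>0$ there is a hierarchy on an interval for which
\[
\lmax\gtrsim h^{-2\sigma},\qquad\lmin\lesssim h^{1+\sigma-\varepsilon},\qquad K\gtrsim h^{-(1+3\sigma)+\varepsilon}.
\]
\end{theorem}

\begin{proof}
Take $f$ from Lemma \ref{lem:slow} and put $\varepsilon_m=\log(2C_*)/\log m$. By \eqref{eq:energy}, $\norm f_{-t}\simeq\norm{Bf}_t\lesssim1$. H\"older's inequality in the eigenbasis of $A$ gives
\[
h^{\varepsilon_m-t}\lesssim\norm f\le\norm f_{-t}^{\sigma/(1-t)}\norm f_\sigma^{t/(1-t)}.
\]
As $2(1-t)=1+\sigma$, we obtain $\lmin\lesssim h^{(1+\sigma)(1-\varepsilon_m/t)}$. Fix $m$ so large that $(1+\sigma)\varepsilon_m/t\le\varepsilon$.

For $\lmax$, let $g\in V_1$ equal $1$ on $\N_1$, so that $\norm g_\sigma\lesssim1$. Let $v_J$ be the last component of $Bg$, and let $x=4jh\in(1,\frac32)$. By \eqref{eq:1d},
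\[
v_J(x)=ch^{2t},\qquad v_J(x\pm h)=2^tch^{2t},\qquad c=\tfrac123^{1-t}.
\]
Since $Bg-v_J\in V_{J-1}$, the slope of $Bg$ jumps by $2c(2^t-1)h^{-\sigma}$ at every such $x\notin\N_{J-1}$. There are $\simeq1/h$ of these points, so $\norm{Bg}_1^2\gtrsim h^{-2\sigma}$.
\end{proof}

\begin{rem}
A smaller shift does not rescue \eqref{eq:hyp}. For $0<\beta\le t$, the same $f$ satisfies $\norm{Bf}_{\beta+t}\lesssim1$ and $\norm f_{\beta-t}\gtrsim h^{t-\beta}\norm f\gtrsim h^{\varepsilon_m-\beta}$. So no such $\beta$ works for all hierarchies.
\end{rem}

\section{Uniform refinement of an interval}\label{sec:interval}

Let $\T_0$ be a partition of an interval into at least two cells, and obtain $\T_{k+1}$ by halving every cell of $\T_k$. Here $h_k=2^{-k}$. Let $X\subset\N_0$ consist of the nodes between cells of different lengths, and let $q\ge1$ be the largest ratio of the lengths of two adjacent cells of $\T_0$.

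\subsection{Averages and the largest eigenvalue}
Let $\Pi_kf=\sum_{x\in\N_k}\bar f_{k,x}\phi_{k,x}$, and put
\[
\pi_k=4^{-tk}\Pi_kf,\qquad g_k=\pi_k-4^{-t}\pi_{k-1},\qquad\pi_{-1}=0.
\]
The next lemma is a variant of the norm estimates of Bramble, Pasciak and Vassilevski \cite{BPV}.

\begin{lemma}\label{lem:avg}
Let $f\in V$, $x\in\N_0$, $\mu\le\frac12$ and $\mu<2t$. Then
\[
\sum_k\norm{\pi_k}_1^2\simeq\norm f_\sigma^2,\qquad\sum_k4^k\norm{g_k}^2\lesssim\norm f_\sigma^2,\qquad\sum_k4^{\mu k}\pi_k(x)^2\lesssim\norm f_\sigma^2.
\]
\end{lemma}

\begin{proof}
We have $\Pi_k=\Pi_kQ_k$, and Poincar\'e's inequality gives $\norm{v-\Pi_kv}\lesssim h_k\norm v_1$ on $H_0^1$. On $V_k$, both $\Pi_k$ and its inverse are $L^2$ bounded, because the lumped and consistent mass matrices are spectrally equivalent. The identity $\Pi_k^{-1}v-v=\Pi_k^{-1}(v-\Pi_kv)$ and the inverse inequality show that both are $H^1$ bounded. Thus $\norm{\Pi_kf}_1\simeq\norm{Q_kf}_1$, and by \eqref{eq:ml},
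\[
\sum_k\norm{\pi_k}_1^2\simeq\sum_kh_k^{4t}\sum_{j\le k}h_j^{-2}\norm{Z_jf}^2\simeq\norm f_\sigma^2.
\]
Next, $g_k=4^{-tk}(\Pi_k-\Pi_{k-1})Q_kf$ with $\Pi_{-1}=0$, so $2^k\norm{g_k}\lesssim\norm{\pi_k}_1$. Finally, $\pi_k(x)=\sum_{j\le k}4^{-t(k-j)}g_j(x)$ and $2^jg_j(x)^2\lesssim4^j\norm{g_j}^2$. Young's inequality gives the third estimate.
\end{proof}

By \eqref{eq:1d}, $v_k=I_k(W\pi_k)$ for $k\ge1$, where the positive function $W$ does not depend on $k$ and is locally constant off $X$. Comparing differences of neighboring nodal values, and using $\norm{\pi_0}_1\simeq\norm{v_0}_1$, we get
\begin{equation}\label{eq:fv}
\norm f_\sigma^2\lesssim\sum_k\Big(\norm{v_k}_1^2+2^k\sum_{x\in X}v_k(x)^2\Big).
\end{equation}

\begin{lemma}\label{lem:max}
If $q=1$ or $\sigma<\frac12$, then $\lmax\simeq1$. Otherwise $\lmax=h^{1-2\sigma+o(1)}$.
\end{lemma}

\begin{proof}
With $v_{-1}=0$ and $c_k=\sum_{j=0}^{J-k}4^{-tj}\simeq1$, we have $Bf=\sum_kc_k(v_k-4^{-t}v_{k-1})$. For $k\ge2$, the nodal values of $v_k-4^{-t}v_{k-1}$ are those of $Wg_k$, except for a term $O(|\pi_{k-1}(x)|)$ at the two neighbors of each $x\in X$. The levels $k\le1$ contribute $O(\norm f)$. By \eqref{eq:sum} and Lemma \ref{lem:avg},
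\[
\norm{Bf}_1^2\lesssim\norm f_\sigma^2+\sum_k2^k\sum_{x\in X}\pi_k(x)^2\lesssim h^{2\mu-1}\norm f_\sigma^2
\]
whenever $\mu\le\frac12$ and $\mu<1-\sigma$. The double sum is empty if $q=1$. This proves the upper bounds.

Let $x\in X$, and let $g\in V_1$ equal $1$ on $\N_1$. Near $x$, the last component of $Bg$ is $h^{2t}I_JW$. The right neighbor of $x$ in $\N_J$ is not in $\N_{J-1}$, so the slope of $Bg$ has a jump of size $\simeq h^{-\sigma}$ there. Hence $\lmax\gtrsim h^{1-2\sigma}$. Together with \eqref{eq:trivial}, this gives the lower bounds.
\end{proof}

\subsection{A model problem}
On $(-1,1)$, with uniform meshes of width $2^{-k}$, consider splittings that are optimal for the forms
\[
D_k^\rho(v)=2^{-\sigma k}\Big(\rho\,v(0)^2+\sum_{x\in\N_k\setminus\{0\}}v(x)^2\Big),\qquad\rho\ge1.
\]
We call them $\rho$-optimal, and we put $\phi_k(x)=(1-2^k|x|)_+$. We begin with $\rho=1$, and let $S_k$ refer to the forms $D_k^1$. Up to a common factor, these are the forms $D_k$ of the uniform hierarchy.

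The space $V_k$ has a basis of sine modes. The mode with parameter $\theta=j\pi2^{-k-2}$, $1\le j<2^{k+1}$, has the value $\sin(2\theta i)$ at $-1+i2^{-k}$. This basis is orthogonal in $L^2$, in $H_0^1$ and for $D_k^1$, and the mode $\psi$ with parameter $\theta$ satisfies
\[
4^{tk}\norm\psi^2=(1-\tfrac23\sin^2\theta)D_k^1(\psi).
\]
A mode of level $k-1$ with parameter $\vartheta$ is a combination of the two modes of level $k$ with parameters $\vartheta/2$ and $\pi/2-\vartheta/2$. We call these the children of $\vartheta$, and write $\theta^*$ for the parent of $\theta$. Different modes have no common child.

We have $S_{J-1}=D_J^1$, and $S_{k-1}(w)=\min_{y\in V_k}\{D_k^1(w-y)+S_k(y)\}$ for $w\in V_k$. By downward induction, $S_k$ is diagonal on $V_k$ in the sine basis. So for $u\in V_l$ and $k\ge l$, \eqref{eq:rec} reads $u_k=T_ku_{k-1}$, where $T_k$ is diagonal with entries $T_k(\theta)=D_k^1(\psi)/(D_k^1(\psi)+S_k(\psi))$. We set $u_J=0$ and $T_J=0$. Applying \eqref{eq:Slow} with $c=1$ gives
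\[
T_k(\theta)\le\big(1+(4^t-1)(1-\tfrac23\sin^2\theta)\big)^{-1}.
\]
Since $1<4^t\le2$, it follows that
\begin{equation}\label{eq:T}
0\le T_k(\theta)\le T_*:=\frac3{2+4^t}<1,\qquad4^tT_k(\theta)\le\frac1{1-\frac13\sin^2\theta}\le1+\tfrac12\sin^2\theta.
\end{equation}

\begin{lemma}\label{lem:unif}
The $1$-optimal splitting of $u\in V$ satisfies $\sum_k\norm{v_k}_1^2\lesssim\norm u_1^2$. If $\mu\le\frac12$ and $\mu<2t$, then also $\sum_k4^{\mu k}v_k(0)^2\lesssim\norm u_1^2$.
\end{lemma}

\begin{proof}
Let $u\in V_l$. For $k<l$, the bound $D_k^1(v_k)\le D_l^1(u)$ gives $\norm{v_k}_1\lesssim2^{-(1-t)(l-k)}2^l\norm u$. Hence $\norm{u_{l-1}}_1\lesssim2^l\norm u$, and \eqref{eq:T} gives $\norm{v_k}_1\lesssim T_*^{k-l}2^l\norm u$ for $k\ge l$. For general $u$, apply these bounds to each $Z_lu$ and use Young's inequality and \eqref{eq:ml}. The second claim follows from \eqref{eq:fv} and Lemma \ref{lem:avg}, since $X=\emptyset$ and $W$ is constant.
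\end{proof}

Let $P_{lk}=v_k(0)$, $0\le k,l\le J$, where $(v_k)$ is the $1$-optimal splitting of $\phi_l$. Then $\sum_kP_{lk}=1$. Moreover, $S_{-1}(\phi_l,\phi_k)=D_k^1(v_k,\phi_k)$, so
\begin{equation}\label{eq:rev}
P_{lk}=2^{\sigma k}S_{-1}(\phi_l,\phi_k)=2^{\sigma(k-l)}P_{kl}.
\end{equation}
The key fact is that $P$ is positive, so it is the transition matrix of a random walk on the levels. The proof is a maximum principle on the tree of frequencies, and it uses $t\le\frac12$.

\begin{lemma}\label{lem:P}
We have $P_{lk}\simeq4^{-t(k-l)}$ for $k\ge l$ and $P_{lk}\simeq2^{-(l-k)}$ for $k\le l$. Moreover, $P_{lk}\ge4^{-t}P_{l,k-1}$ for $k\geq1$.
\end{lemma}

\begin{proof}
The splitting of $\phi_l$ consists of even functions. The even modes of level $k$ are the $2^k$ modes with odd $j$. Choose their signs so that $\psi_{k,\theta}(i2^{-k})=\cos(2\theta i)$. Then
\[
D_k^1(\psi_{k,\theta})=4^{tk},\qquad\phi_k=2^{-k}\sum_\theta\psi_{k,\theta},\qquad\psi_{k-1,\vartheta}=\sum_{\theta^*=\vartheta}\cos^2\theta\;\psi_{k,\theta},
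\]
and
\begin{equation}\label{eq:trig}
\sum_{\theta^*=\vartheta}\cos^2\theta=1,\qquad\sum_{\theta^*=\vartheta}\cos^2\theta\sin^2\theta=\tfrac12\sin^2\vartheta.
\end{equation}
Let $y_k=\sum_{j\le k}v_j$. A hat on a function with index $k$ denotes its coefficients in the basis of level $k$, and $\hat y_{-1}=0$. Then $\hat v_k(\theta)=\hat y_k(\theta)-\cos^2\theta\,\hat y_{k-1}(\theta^*)$. Optimality gives $D_{k}^1(v_{k},w)=D_{k+1}^1(v_{k+1},w)$ for $w\in V_{k}$, that is,
\begin{equation}\label{eq:kirch}
\hat v_k(\vartheta)=4^t\sum_{\theta^*=\vartheta}\cos^2\theta\;\hat v_{k+1}(\theta).
\end{equation}
The level $l$ coefficients of $u_{l-1}=\phi_l-y_{l-1}$ are $b(\theta)=2^{-l}-\cos^2\theta\,\hat y_{l-1}(\theta^*)$, and $\hat v_l=(1-T_l)b$.

We claim that $\hat y_k\le2^{-l}$ for $0\le k<l$. Otherwise let $Y>2^{-l}$ be the largest of these coefficients, and choose a pair $(k,\vartheta)$ attaining it with $k$ minimal. Minimality gives $\hat v_k(\vartheta)>Y\sin^2\vartheta$. Each child $\theta$ of $\vartheta$ satisfies $\hat v_{k+1}(\theta)\le Y\sin^2\theta$. This follows from $\hat y_{k+1}\le Y$ if $k+1<l$, and from $b(\theta)\le Y\sin^2\theta$ if $k+1=l$. By \eqref{eq:kirch} and \eqref{eq:trig},
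\[
\hat v_k(\vartheta)\le\tfrac124^tY\sin^2\vartheta\le Y\sin^2\vartheta,
\]
a contradiction.

It follows that $b(\theta)\ge2^{-l}\sin^2\theta$. Both $T_k$ and $1-T_k$ are nonnegative, and passing to a finer basis preserves nonnegative coefficients. Hence $\hat u_k,\hat v_k\ge0$ for $k\ge l$, and \eqref{eq:kirch} gives $\hat v_k\ge0$ for all $k$. As $P_{lk}=\sum_\theta\hat v_k(\theta)$, summing \eqref{eq:kirch} gives $P_{lk}\le4^tP_{l,k+1}$. Also,
\[
P_{ll}\ge(1-T_*)2^{-l}\sum_\theta\sin^2\theta=\tfrac12(1-T_*).
\]
This proves the lower bound for $k\ge l$.

For the upper bound, let $L(\theta)=1+C\sin^2\theta$ with $C=1/(4-4T_*)$. By \eqref{eq:T} and \eqref{eq:trig},
\[
4^t\sum_{\theta^*=\vartheta}\cos^2\theta\;T_k(\theta)L(\theta)\le1+(\tfrac14+CT_*)\sin^2\vartheta=L(\vartheta).
\]
Thus $\sum L\hat u_k\le4^{-t}\sum L\hat u_{k-1}$ for $k>l$. Since $\sum\hat u_l=u_l(0)\le1$, we obtain $P_{lk}\le u_{k-1}(0)\lesssim4^{-t(k-l)}$ for $k\ge l$. The case $k<l$ follows from \eqref{eq:rev}.
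\end{proof}

Far from the coarsest and finest levels, the walk is asymptotically homogeneous. To see this, let
\[
\mathcal E(w)=\inf\sum_{k\in\mathbb Z}2^{-\sigma k}\sum_{x\in2^{-k}\mathbb Z}w_k(x)^2,
\]
where $w=\sum w_k$ ranges over finite sums of compactly supported continuous functions, with $w_k$ piecewise linear on $2^{-k}\mathbb Z$. After dilation by $2^l$, the form $2^{\sigma l}S_{-1}$ is this infimum restricted to levels $-l\le k\le J-l$ and supports in $[-2^l,2^l]$. It therefore decreases to $\mathcal E$ as $l$ and $J-l$ increase. By polarization and \eqref{eq:rev},
\begin{equation}\label{eq:limit}
P_{l,l+j}\to p_j:=2^{\sigma j}\mathcal E(\phi_0,\phi_j)\qquad\text{as }\min(l,J-l)\to\infty.
\end{equation}
Lemma \ref{lem:P} and \eqref{eq:rev} give $\sum_jp_j=1$, and for $j\ge0$ they give $p_j\simeq4^{-tj}$ and $p_{-j}=2^{-\sigma j}p_j$. Hence
\[
\Phi(\kappa)=\sum_{j\in\mathbb Z}p_j2^{\kappa j}
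\]
increases continuously and strictly from $1$ to $\infty$ on $[0,2t)$. For $\rho>1$ we define $\kappa(\rho)\in(0,2t)$ by
\begin{equation}\label{eq:kappa}
(1-1/\rho)\,\Phi(\kappa(\rho))=1.
\end{equation}
It decreases from $2t$ to $0$ as $\rho$ goes from $1$ to $\infty$. We now show that $\rho$-optimal splittings correspond to the walk killed with probability $1/\rho$ per step, and we estimate them with the usual exponential comparison functions.

\begin{lemma}\label{lem:rho}
Let $\rho>1$ and $0<\kappa_-<\kappa(\rho)<\kappa_+<2t$. With constants that may depend on $\rho$:
\begin{enumerate}
\item[(a)] If $0<\mu<\kappa_-$ and $\mu\le\frac12$, the $\rho$-optimal splitting of any $u\in V$ satisfies
\[
\sum_k\big(\norm{v_k}_1^2+2^kv_k(0)^2\big)\lesssim h^{2\mu-1}\norm u_1^2.
\]
\item[(b)] The $\rho$-optimal splitting of $\phi_0$ satisfies $0\le v_k(0)\lesssim2^{-\kappa_-k}$, and $v_J(0)\gtrsim2^{-\kappa_+J}$ for large $J$.
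\end{enumerate}
\end{lemma}

\begin{proof}
Put $\eta=1-1/\rho$, $z_k=\rho v_k(0)$ and $\tilde v_k=v_k+\eta z_k\phi_k$. Then $D_k^1(\tilde v_k,\cdot)=D_k^\rho(v_k,\cdot)$, so $(\tilde v_k)$ is the $1$-optimal splitting of $u+\eta\sum_kz_k\phi_k$. Let $z^0$ be the row vector of values at $0$ of the $1$-optimal splitting of $u$. Since $\tilde v_k(0)=z_k$,
\[
z=z^0+\eta zP,\qquad z=z^0G,\qquad G=(I-\eta P)^{-1}.
\]
The matrix $G$ is nonnegative with row sums $\rho$. By \eqref{eq:limit}, Lemma \ref{lem:P} and dominated convergence, there is $k_0\geq1$ independent of $J$ such that
\begin{equation}\label{eq:barrier}
\eta\sum_kP_{lk}2^{\kappa_-(k-l)}\le1\le\eta\sum_kP_{lk}2^{\kappa_+(k-l)},\qquad k_0\le l\le J-k_0.
\end{equation}

For $l<k_0$ we have $\sum_kP_{lk}2^{\kappa_-k}\le C$. Hence $y_l=2^{\kappa_-l}+\rho C$ satisfies $\eta(Py)_l\le y_l$ for all $l\le J-k_0$. Fix $k$ and let $F_l=G_{lk}-\rho2^{-\kappa_-(k-k_0)}y_l$. Then $F_l\le0$ for $l\ge k-k_0$, and $F_l\le\eta(PF)_l$ for the other $l$. Since $\eta<1$, $F$ has no positive maximum. Therefore
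\begin{equation}\label{eq:G}
G_{lk}\lesssim\min\big(1,2^{-\kappa_-(k-l)}\big).
\end{equation}
So $2^{\mu(k-l)}G_{lk}$ decays exponentially in $|k-l|$. Young's inequality and Lemma \ref{lem:unif} give $\sum4^{\mu k}z_k^2\lesssim\norm u_1^2$, whence $\sum2^kz_k^2\lesssim h^{2\mu-1}\norm u_1^2$. Lemma \ref{lem:unif} applied to $(\tilde v_k)$, together with \eqref{eq:sum}, gives $\sum\norm{v_k}_1^2\lesssim\norm u_1^2+\sum2^kz_k^2$. This proves (a).

For $u=\phi_0$ we have $z_k^0=P_{0k}$ and $z_k=\eta^{-1}(G-I)_{0k}$, so \eqref{eq:G} gives the first part of (b). Also, $z$ is a nonnegative combination of rows of $P$, so $z_k\ge4^{-t}z_{k-1}$. Now take $y_l=(2^{\kappa_+l}-2^{\kappa_+k_0})_+$. Then $y_l\le\eta(Py)_l$ for all $l\le J-k_0$: this is trivial for $l\le k_0$, and otherwise \eqref{eq:barrier} gives $\eta(Py)_l\ge2^{\kappa_+l}-\eta2^{\kappa_+k_0}$. For $J>k_0$ we conclude that
\[
1\lesssim P_{0,k_0+1}y_{k_0+1}\le z^0y=z(y-\eta Py)\le\sum_{l>J-k_0}z_ly_l\lesssim2^{\kappa_+J}z_J.\qedhere
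\]
\end{proof}

\subsection{General coarse meshes}
First let $\T_0$ consist of the two cells $(-a,0)$ and $(0,b)$. Then $\dim V_0=1$, so \eqref{eq:1d} also describes $D_0$. Put $\alpha=a^\sigma/(a^\sigma+b^\sigma)$, and for $0\le y\le1$ define
\[
(Uv)(\pm y)=\alpha v(-ay)+(1-\alpha)v(by)\pm\sqrt{\alpha(1-\alpha)}\,\big(v(by)-v(-ay)\big).
\]
The map $U$ is an isomorphism of the $H_0^1$ spaces. It maps each $V_k$ onto the model space of level $k$ and preserves the value at $0$. Since
\[
(Uv)(y)^2+(Uv)(-y)^2=2\alpha v(-ay)^2+2(1-\alpha)v(by)^2,
\]
\eqref{eq:1d} gives
\begin{equation}\label{eq:rho}
D_k(v)=3^{t-1}(a^\sigma+b^\sigma)D_k^{\rho(a/b)}(Uv),\qquad\rho(q):=\frac{q^{1/2}+q^{-1/2}}{q^{\sigma/2}+q^{-\sigma/2}}.
\end{equation}
Here $\rho(q)=\rho(1/q)$, and $\rho$ increases strictly from $1$ to $\infty$ on $[1,\infty)$. Thus Lemmas \ref{lem:unif} and \ref{lem:rho} carry over to every hierarchy with two coarse cells.

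For general $\T_0$ and $x\in\N_0$, let $\omega_x$ be the open interval formed by the two coarse cells at $x$, with its own two-cell hierarchy. Let $\chi_x$ be continuous and piecewise linear on $\T_0$, equal to $1$ at $x$ and $0$ on $\N_0\setminus\{x\}$, and constant on the first and last cells. Then $\chi_x$ is supported in $\overline{\omega}_x$, and $\sum_x\chi_x=1$.

\begin{lemma}\label{lem:loc}
Let $\chi=\chi_x$, and let $(v_k)$ be the optimal splitting of $u$ on one of the domains $\Omega$, $\omega_x$. On the other domain there is an optimal splitting $(v_k^\chi)$ of a function $u^\chi$ such that
\[
\norm{u^\chi}_1\lesssim\norm u_1,\qquad r_k:=v_k^\chi-I_k(\chi v_k)\quad\text{satisfies}\quad\norm{r_k}\lesssim h_k^{1+t}\norm u_1.
\]
\end{lemma}

\begin{proof}
Functions on $\omega_x$ are extended by zero. Let $f$ be the multiplier of $(v_k)$. By \eqref{eq:energy}, $\norm f_{-t}\lesssim\norm u_1$ and $\norm{v_k}\lesssim h_k^t\norm u_1$. Define $(v_k^\chi)$ by \eqref{eq:B} with the functional $w\mapsto(f,I_J(\chi w))$ on the right. The bound for $r_0$ is immediate. For $k\ge1$ the weights on the two domains agree at the nodes of $\omega_x$, and $\chi$ vanishes at all other nodes. Hence
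\[
D_k(r_k)=(f,\zeta),\qquad\zeta=\sum_yr_k(y)\,I_J\big((\chi-\chi(y))\phi_{k,y}\big).
\]
Each interpolant in this sum is supported in the support of $\phi_{k,y}$, is $O(h_k)$, and has slope $O(1)$. So $\norm\zeta\lesssim h_k\norm{r_k}$ and $\norm\zeta_1\lesssim\norm{r_k}$, which gives $\norm\zeta_t\lesssim h_k^{1-t}\norm{r_k}$. Therefore $h_k^{-2t}\norm{r_k}\lesssim h_k^{1-t}\norm u_1$, as claimed.

Finally, $\norm{I_k(\chi v_k)-\chi v_k}_1\lesssim h_k\norm{v_k}_1\lesssim\norm{v_k}$. Hence $\norm{u^\chi-\chi u}_1\lesssim\sum_kh_k^t\norm u_1\lesssim\norm u_1$.
\end{proof}

\begin{theorem}\label{thm:interval}
Let $s\in(-1,0]$, and let the hierarchy arise by repeated halving of a partition of an interval with largest adjacent ratio $q$. If $q=1$, then $K\simeq1$. If $q>1$, let $\kappa=\kappa(\rho(q))\in(0,1-\sigma)$ be given by \eqref{eq:kappa} and \eqref{eq:rho}. Then
\[
\lmax=h^{-(2\sigma-1)_++o(1)},\qquad\lmin=h^{(1-2\kappa)_++o(1)},
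\]
and $K\simeq1$ if $\kappa>\frac12$. In particular, $K$ grows at least like a positive power of $1/h$ for all $q>1$ when $s\le-\frac12$, and for all sufficiently large $q$ when $s>-\frac12$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:max} covers $\lmax$; note that $\kappa>\frac12$ forces $\sigma<\frac12$.

To bound $\lmin$ from below, let $u=Bf$, and transfer its splitting to each $\omega_x$ by Lemma \ref{lem:loc}. We have $v_k=\sum_xI_k(\chi_xv_k)$, and the errors satisfy
\[
\sum_k\big(\norm{r_k}_1^2+2^kr_k(x)^2\big)\lesssim\sum_k4^k\norm{r_k}^2\lesssim\norm u_1^2.
\]
Apply Lemma \ref{lem:unif} for $x\notin X$ and Lemma \ref{lem:rho}(a) for $x\in X$, where the local exponent is at least $\kappa$. Then \eqref{eq:fv} gives $\lmin\gtrsim1$ if $q=1$. If $q>1$, it gives $\lmin\gtrsim h^{1-2\mu}$ whenever $0<\mu<\kappa$ and $\mu\le\frac12$. With \eqref{eq:trivial}, only the upper bound for $\kappa<\frac12$ remains.

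Choose $x\in X$ with adjacent ratio $q$, and transfer the splitting of Lemma \ref{lem:rho}(b) from $\omega_x$ to $\Omega$. Its values at $x$ change by $O(2^{-k(1/2+t)})$. For $\kappa_+<\frac12$ and large $J$ we thus obtain $f\in V$ with
\[
\norm{Bf}_1\lesssim1,\qquad|\pi_k(x)|\lesssim2^{-\kappa_-k}\quad(k\ge1),\qquad\pi_J(x)\gtrsim2^{-\kappa_+J}.
\]
Lemma \ref{lem:avg} gives $|g_k(x)|\lesssim2^{-k/2}\norm f_\sigma$. Hence, for $1\le l\le J$,
\[
2^{-\kappa_+J}\lesssim\pi_J(x)\lesssim4^{-t(J-l)}2^{-\kappa_-l}+2^{-l/2}\norm f_\sigma.
\]
Fix $\varepsilon\in(0,1)$ and take $l=\lceil(1-\varepsilon)J\rceil$. Since $\kappa<2t$, we have $2t\varepsilon+(1-\varepsilon)\kappa_->\kappa_+$ when $\kappa_\pm$ are close enough to $\kappa$. The first term on the right is then negligible, and $\lmin\lesssim h^{1-\varepsilon-2\kappa_+}$. Let $\kappa_\pm\to\kappa$ and then $\varepsilon\to0$.
\end{proof}

\begin{rem}
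The experiments in \cite[Section 7.1]{BKM} have $q=1$, so they agree with the theorem. For mildly nonuniform partitions the growth at $s=-\frac12$ is slow. Indeed, $\Phi(\kappa)\simeq1/(2t-\kappa)$, so the exponent $1-2\kappa$ is comparable to $1-1/\rho(q)$, which is of order $(q-1)^2$ as $q\to1$. The exponent tends to $1$ as $q\to\infty$.
\end{rem}

\section{Newest vertex bisection}\label{sec:square}

The preconditioner can fail even when all elements of each mesh are congruent. Divide $\Omega=(0,1)^2$ into squares of side $\ell=2^{-k-1}$. Call the node $(i\ell,j\ell)$ even or odd according to the parity of $i+j$, and obtain $\T_k$ by cutting each square along the diagonal that joins its even corners. Then $\T_{k+1}$ arises from $\T_k$ by two sweeps of newest vertex bisection, and $h_k=2^{-k}$. Every interior node has $\mat A_{xx}=4$, while $\mat M_{xx}$ equals $2\ell^2/3$ at even nodes and $\ell^2/3$ at odd nodes. As a result, $f$ and $Bf$ cannot both be smooth.

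\begin{lemma}\label{lem:square}
For $J\ge2$ and $f\in V$, we have $\norm f\lesssim h^\sigma\big(\norm f_\sigma+\norm{Bf}_1\big)$.
\end{lemma}

\begin{proof}
To each square of level $J-1$ assign a horizontal edge $e=[x,y]$ of $\T_{J-1}$ within distance $O(h)$, with both endpoints in the interior of $\Omega$. On level $J$ its endpoints are even and its midpoint $z$ is odd. The functional $\delta_e(w)=w(z)-\frac12(w(x)+w(y))$ vanishes on $V_{J-1}$. By \eqref{eq:nodal},
\[
\delta_e(Bf)=\delta_e(v_J)=ch^{2t}\big(\bar f_{J,z}-2^{t-1}(\bar f_{J,x}+\bar f_{J,y})\big)
\]
for a constant $c>0$. Let $Hf$ be the piecewise constant function whose value on the square is the last bracket divided by $1-2^t$. Then
\[
\norm{Hf}^2\lesssim h^{2-4t}\sum_e\delta_e(Bf)^2\lesssim h^{2\sigma}\norm{Bf}_1^2.
\]
The operator $H$ is local, bounded in $L^2$, and reproduces constants. So $\norm{f-Hf}\lesssim h^r\norm f_r$ for $r=0$ and, by Poincar\'e's inequality, for $r=1$. Splitting $f$ in the eigenbasis of $A$ at the value $h^{-2}$ gives the same bound for $r=\sigma$. The triangle inequality completes the proof.
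\end{proof}

\begin{theorem}\label{thm:square}
Let $s\in(-1,0)$, and let $\lambda_1\le\dots\le\lambda_{N_h}$ be the eigenvalues of $(BAB)A^s$ on this hierarchy. There is $c>0$ such that
\[
\lambda_j\lesssim(j/N_h)^\sigma,\qquad\lambda_{N_h+1-j}\gtrsim(N_h/j)^\sigma,\qquad1\le j\le cN_h.
\]
In particular, $K\gtrsim h^{-4\sigma}$, while the condition number of $A^s$ is $\simeq h^{-2\sigma}$. The ratio of the extreme eigenvalues remains unbounded after any $o(N_h)$ eigenvalues are discarded.
\end{theorem}

\begin{proof}
Choose the least $l$ with $\dim Z_lV\ge j$. Then $(h_l/h)^2\simeq N_h/j$, and $h/h_l$ is as small as we wish if $c$ is small. By \eqref{eq:ml}, $\norm w_r\simeq h_l^{-r}\norm w$ on $Z_lV$.

If $f\in Z_lV$, the term $h^\sigma\norm f_\sigma$ in Lemma \ref{lem:square} can be absorbed on the left. Hence
\[
\norm{Bf}_1\gtrsim h^{-\sigma}\norm f\simeq(h_l/h)^\sigma\norm f_\sigma.
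\]
If instead $u=Bf\in Z_lV$, then $\norm f\norm u\ge(f,u)\simeq h_l^{-2t}\norm u^2$ by \eqref{eq:energy}, so $\norm f\gtrsim h_l^\sigma\norm{Bf}_1$. Now the term $h^\sigma\norm{Bf}_1$ can be absorbed, and
\[
\norm f_\sigma\gtrsim h^{-\sigma}\norm f\gtrsim(h_l/h)^\sigma\norm{Bf}_1.
\]
Both estimates hold on subspaces of dimension at least $j$. The min--max principle for \eqref{eq:ray} gives the eigenvalue bounds, and the remaining claims follow from these bounds and $N_h\simeq h^{-2}$.
\end{proof}

\end{document}
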